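# A Logarithmic Prophet Inequality for Deferrable Load Control with Gaussian Forecast Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known formulas for the mean and tail of the load variation under model predictive deferrable load control assume that the remaining load can be flattened exactly at every step. We drop this assumption and determine how much is lost by scheduling in real time. Suppose that the requests are known, have arbitrary release times and deadlines, and have no device rate limits, and that baseload errors are Gaussian. We give a controller whose expected excess cost is at most $O(\kappa^2\ln T)$ times that of the best schedule in hindsight. Here $T$ is the horizon and $\kappa$ is the condition number of the error filter. This order is optimal for $\kappa\le T^{1/4}$, and the loss has an exponential tail. The proof rests on a dimension-free comparison between causal and clairvoyant control for smoothed convex costs. We also show that adding one flexible generator, or one rate-limited vehicle, can make the loss polynomial in $T$.

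## I. Introduction

Wind and solar generation make the net load on a grid hard to predict. Electric vehicles and other deferrable loads can compensate, since an operator may move their consumption to times when the net load is low. However, the operator must commit to each decision before seeing the rest of the day. This paper asks how much that costs, compared with an operator who knows the whole day in advance.

### A. Real-time deferrable load control

Gan, Wierman, Topcu, Chen and Low [2] proposed a model predictive control (MPC) algorithm for this problem and computed its expected load variation. Chen, Gan, Low and Wierman [1] gave a tail bound. Both analyses assume *$t$-valley-filling*: at every time $t$, the predicted remaining load can be made constant. Under this assumption the deadlines have no effect on performance. Relaxing it is the main problem left open in [1].

When constraints do bind, sharp comparisons with hindsight are known for particular systems. For a Brownian path tracked within a fixed band [3] or under a one-sided constraint [4], causality costs a constant factor in energy. Regret-optimal control treats unconstrained systems [5] or linear policies [6]. Online speed scaling [7] controls total energy up to a constant factor, which does not control the much smaller variation. Recent stochastic gradient methods [8], [9] approach the best causal policy, but do not bound its distance from hindsight.

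### B. Contributions of this paper

*The main result is a prophet inequality of optimal order for deferrable loads with arbitrary deadlines.* Throughout, the fleet is known in advance. Baseload errors are Gaussian, except in Corollary 2.

Theorem 1 shows that if the feasible aggregate profiles are described by $M$ linear inequalities, then choosing the profile causally costs a factor $O(\kappa^2\ln(MT))$. It holds for every mean baseload and comes with an exponential tail bound. For fleets with deadlines and no device rate limits, the factor is $O(\kappa^2\ln T)$. Proposition 2 gives a matching lower bound for $\kappa\le T^{1/4}$. So, for uncorrelated errors, the valley-filling case of [1], [2] is already the worst one relative to hindsight, up to a constant. A new controller is needed, because MPC can lose a factor of order $\sqrt T/\ln T$ on a single battery (Proposition 3).

The result follows from Theorem 3, which applies to arbitrary convex trajectory costs and does not depend on the horizon. There the cost is smoothed at scale $\epsilon$, the clairvoyant faces errors larger by a factor $1+\delta$, and the loss is $O(1/\delta+\ln(1/\epsilon))$. Theorem 4 and Proposition 4 show that the logarithmic bound does not extend to all fleets.

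Several ingredients are known. The controller uses the soft cost-to-go of path integral control [10]; a related entropy-based feedback appears in [11]. The bound on its cost by a Gaussian integral is a sequential form of Maurey's inequality [12], in the spirit of causal versions of Talagrand's transport inequality [13]–[15]. The new step goes in the opposite direction and bounds that integral by the hindsight cost. It starts from the Jacobian formula of mass transport [16], and resembles the entropy estimates of [17].

## II. Model

We use the model of [1] with known requests. Time is slotted, $t\in[T]$, with $T\ge2$. Device $n$ consumes $p_n(t)$, subject to
$$\underline p_n(t)\le p_n(t)\le\overline p_n(t),\qquad \sum_t p_n(t)=P_n .$$
Bounds may be infinite. We also allow bounds on the cumulative consumption of a device, as for a battery, and feeder bounds on each aggregate $p(t)=\sum_np_n(t)$. Let $K$ be the polyhedron of feasible aggregate profiles, assumed nonempty. We write $p(S)=\sum_{t\in S}p(t)$, and $|\cdot|$ is the Euclidean norm.

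The baseload is $b(t)=\bar b(t)+\sum_{m\le t}f(t-m)e(m)$, where $f(0)\ne0$ and the $e(m)$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. Thus
$$b=\bar b+Ag,\qquad g\sim N(0,I_T),$$
with $A$ lower triangular. Let $s_+$ and $s_-$ be the largest and smallest singular values of $A$, and let $\kappa=s_+/s_-$. Uncorrelated errors have $\kappa=1$. The filter $f(t)=a^t$ with $0\le a<1$ has $\kappa\le(1+a)/(1-a)$.

An *aggregate controller* chooses $p(t)$ from $g_1,\dots,g_t$ and must produce $p\in K$. The power must then be divided among the devices.

**Definition 1.** A fleet is *splittable* if every $p\in K$ can be divided into feasible device schedules by a rule that uses only $p(1),\dots,p(t)$ at time $t$. A *deadline fleet* is one in which each device may consume any nonnegative power during an interval $W_n$, and nothing outside it. Feeder bounds are allowed.

For a deadline fleet, a profile that has the correct total and meets the feeder bounds is feasible exactly when $p(I)\ge\sum_{W_n\subseteq I}P_n$ for all intervals $I$. In that case earliest-deadline-first serves it [20]. So deadline fleets are splittable, and $K$ is described by at most $2T^2$ inequalities. A single battery is also splittable and needs at most $4T$ inequalities.

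The total load is $d=b+p$. Its time average $d_{\rm av}$ does not depend on the schedule. With $\bar d=\mathbb E d_{\rm av}$, define
$$V=\frac1T\sum_t(d(t)-d_{\rm av})^2,\qquad Q=\frac1T\sum_t(d(t)-\bar d)^2=V+(d_{\rm av}-\bar d)^2 .$$
Here $V$ is the load variation of [1], and the same schedules minimize $V$ and $Q$. We take ratios using $Q$, because $V$ may vanish in hindsight.

Let $V^*$ and $Q^*$ be the minima over $K$ when $b$ is known, and let $V_0$ be the minimum when $b=\bar b$. The *excess cost in hindsight* is
$$\Delta=\mathbb EQ^*-V_0>0 .$$
We write $\Delta_r$ for the same quantity when all errors are multiplied by $r$. The *ratio* of a controller is
$$\mathcal R=(\mathbb EQ-V_0)/\Delta .$$
Subtracting $V_0$ makes upper bounds stronger, since $\mathbb EQ\le\mathcal R\,\mathbb EQ^*$. Below, $C$ and $c$ denote positive absolute constants.

## III. Soft predictive load control

MPC values the future by setting all future errors to zero. Our controller takes a soft minimum over future errors instead, so it gives weight to keeping slack in the constraints.

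Let $p_0$ be optimal for $b=\bar b$, and put
$$d_0=\bar b+p_0-\bar d\mathbf 1,\qquad \ell(p)=2\langle d_0,p-p_0\rangle .$$
Optimality gives $\ell\ge0$ on $K$. Write $d_0=(\min d_0)\mathbf 1+\sum_j\gamma_j\mathbf 1_{S_j}$, where the $S_j$ are the proper upper level sets of $d_0$ and the $\gamma_j>0$ are the gaps between successive levels. The controller never moves energy across a very large gap, so it works in
$$K'=\{p\in K:\ p(S_j)=p_0(S_j)\text{ whenever }\gamma_j>4Ts_+\}.$$
Define
$$\Phi(y)=\begin{cases}\ell(p_0-Ay)/s_+^2,&p_0-Ay\in K',\\ +\infty,&\text{otherwise.}\end{cases}\tag{1}$$
For $\epsilon>0$, the smoothed cost and the soft cost-to-go are
$$\Phi_\epsilon(x)=\min_y\{\Phi(y)+|x-y|^2/\epsilon^2\},$$
$$\Psi_t(x_1,\dots,x_t)=-4\ln\mathbb E\exp\left(-\tfrac14\Phi_\epsilon(x_1,\dots,x_t,g_{t+1},\dots,g_T)\right).$$

**Algorithm 1 (Soft predictive load control).** Set $\epsilon=1/(16T^3)$. At time $t=1,\dots,T$:

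1. Recover $g_t$ from the observed baseload.
2. Set $x_t=\arg\min_z\{(z-g_t)^2+\Psi_t(x_1,\dots,x_{t-1},z)\}$.
3. Form the target $\hat p(t)=p_0(t)-(Ax)_t$.
4. Consume the value $p(t)$ nearest to $\hat p(t)$ for which $p(1),\dots,p(t)$ extends to a point of $K'$.

One can think of $x_t$ as the part of the error $g_t$ that the fleet absorbs. Step 4 ensures $p\in K$ on every sample path. By Prékopa's theorem $\Psi_t$ is convex, so Step 2 is a one-dimensional convex problem. Evaluating $\Psi_t$ means integrating a log-concave function, for which efficient randomized methods exist [21]. We analyze the exact algorithm.

## IV. Performance analysis

We first recall what is known under valley filling, and then give two lower bounds. All proofs are in the appendix.

### A. Average-case analysis (previous work)

Let $F(t)=\sum_{m=0}^tf(m)$. In terms of $Q$, the result of [2] reads as follows.

**Proposition 1 ([2]).** *If a $t$-valley-filling schedule exists at every step, then MPC achieves*
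$$\mathbb EQ=\frac{\sigma^2}{T}\sum_{t=0}^{T-1}\frac{F^2(t)}{t+1}.\tag{2}$$

For one device with no power bounds and uncorrelated errors, $V_0=0$ and $\Delta=\sigma^2/T$. The ratio is then $H_T=\sum_{t\le T}1/t$.

### B. Worst-case instances

No controller avoids this logarithm, and correlation can multiply it.

**Proposition 2.** *For every $1\le\bar\kappa\le T^{1/4}$, there are a deadline fleet and a filter with $\kappa\le\bar\kappa$ for which every controller has $\mathcal R\ge\bar\kappa^2(\ln T)/20$.*

Once constraints bind, MPC can be much further from hindsight.

**Proposition 3.** *For uncorrelated errors, there is a single-battery instance on which MPC has $\mathcal R\ge\sqrt{T-1}/(4H_T)$.*

## V. Distributional analysis

### A. The prophet inequality and its tail

Our main result matches Proposition 2.

**Theorem 1.** *Suppose that the errors are Gaussian and that $K$ is described by linear equations and at most $M\ge1$ linear inequalities. Put $R=C\kappa^2\ln(MT)$. Then Algorithm 1 is an aggregate controller with*
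$$\mathbb EQ-V_0\le R\Delta\tag{3}$$
*and, for every $u\ge0$,*
$$\mathbb P\left(V-V^*>R\Delta+u\right)\le\exp\left(-\frac{Tu}{8s_+^2}\right).\tag{4}$$

The constant does not depend on the number of devices, their energy requests, or the mean baseload. Inequality (4) compares the controller with the hindsight optimum on the same day.

**Corollary 1.** *For a deadline fleet or a single battery with Gaussian errors, Algorithm 1 can be carried out by the devices in real time and has $\mathcal R=O(\kappa^2\ln T)$. Over deadline fleets and filters with $\kappa\le\bar\kappa\le T^{1/4}$, the best worst-case ratio is $\Theta(\bar\kappa^2\ln T)$.*

**Example 1.** The battery in Proposition 3 has $\sigma=1$, $V_0=0$ and $\Delta=H_T/T$. Algorithm 1 achieves $\mathbb EQ=O((\ln T)^2/T)$, whereas MPC has $\mathbb EQ=\Omega(T^{-1/2})$.

The tail bound carries over to the bounded errors of [1], although its threshold is then a Gaussian benchmark.

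**Corollary 2.** *Let $K$ be as in Theorem 1, and let the errors be independent and centered, with $|e(t)|\le\bar e$. Then some aggregate controller satisfies (4), where $\Delta$ and $s_+$ are computed for Gaussian errors of variance $\pi\bar e^2/2$.*

### B. Bounds for general constraints

The dependence on $M$ disappears if the clairvoyant faces slightly larger errors.

**Theorem 2.** *For Gaussian errors, every fleet and every $\delta\in(0,1]$, the aggregate controller of Algorithm 1 satisfies (3) and (4) with $R\Delta$ replaced by*
$$C\kappa^2\left(\delta^{-1}+\ln T\right)\Delta_{1+\delta}.$$

A relative margin of order $1/\ln T$ therefore gives the factor $O(\kappa^2\ln T)$ for every splittable fleet. Both theorems come from the following dimension-free statement.

**Theorem 3.** *Let $\Phi:\mathbb R^T\to[0,\infty]$ be proper, closed and convex, and let $g\sim N(0,I_T)$. Define*
$$\omega(r)=\mathbb E\min_y\{|y-rg|^2+\Phi(y)\}.$$
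*For $\epsilon\in(0,1)$, generate $x$ by Step 2 of Algorithm 1, and put $W=|x-g|^2+\Phi_\epsilon(x)$. Then for every $\delta\in(0,1]$,*
$$\mathbb EW\le4\ln\mathbb Ee^{W/4}\le16\left(\frac1\delta+\ln\frac1\epsilon\right)\omega(1+\delta).$$

This applies to any linear system in which a control $u$ and a white Gaussian disturbance $g$ enter through the same channel. The state trajectory is then affine in $x=g+u$. So $|x-g|^2$ is the control effort, and $\Phi$ can be any nonnegative convex cost of the trajectory.

### C. Two case studies

Each example below adds one device to a deadline fleet and uses uncorrelated Gaussian errors. The first shows that the margin in Theorem 2 cannot be removed.

**Theorem 4.** *For infinitely many $T$, there is a deadline fleet together with one generator of fixed total output for which every aggregate controller has $\mathcal R\ge T^c$.*

The construction uses a convex function whose variance is far below its mean squared gradient, a phenomenon called superconcentration [19]. A clairvoyant can act along the gradient, while a causal controller can use only its conditional expectation.

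The second example shows that splittability matters.

**Proposition 4.** *For all large $T$, there is a deadline fleet together with one rate-limited vehicle such that $V_0=0$ and $\Delta,\Delta_2=O(1/T)$, while every causal schedule of the devices has $\mathbb EQ\ge c/\ln T$.*

## VI. Conclusion

For known deadline fleets with Gaussian errors, real-time control loses a factor $O(\kappa^2\ln T)$ against hindsight, and this order is optimal when $\kappa\le T^{1/4}$. No valley-filling assumption is needed, and the loss has an exponential tail.

The analysis has three limitations. It does not cover the random arrivals of [1]. For long-memory filters $\kappa$ grows with $T$, and better bounds may hold for particular filters. Finally, for non-Gaussian errors we obtain only a Gaussian benchmark.

## Appendix A. Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Take $\bar b=0$, $\sigma=1$, and one device with window $[T]$ and energy $P$. Then $V_0=0$.

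For any controller, put $a_{tm}=\mathbb E[(d(t)-\bar d)g_m]$. Causality gives $a_{tm}=0$ for $t<m$, and energy balance gives $\sum_ta_{tm}=F(T-m)$. By the Bessel and Cauchy–Schwarz inequalities,
$$T\,\mathbb EQ\ge\sum_{m}\sum_{t\ge m}a_{tm}^2\ge\sum_{t=0}^{T-1}\frac{F^2(t)}{t+1}.$$
As $P\to\infty$, the hindsight load eventually becomes flat on every sample path. Since $Q^*\le|Ag|^2/T$, dominated convergence gives $T\Delta\to T^{-1}\sum_{t=0}^{T-1}F^2(t)$.

Let $\beta=(\bar\kappa+1)/2$ and $m=\lfloor T/\beta^2\rfloor$. Set $f(0)=1$, $f(m)=-(1-1/\beta)$, and $f=0$ elsewhere. Then $s_+\le2-1/\beta$ and $s_-\ge1/\beta$, so $\kappa\le\bar\kappa$. Also $F(t)=1$ for $t<m$, and $F(t)=1/\beta$ afterwards. Hence
$$T\,\mathbb EQ\ge H_m\ge\tfrac12\ln T,\qquad\lim_{P\to\infty}T\Delta\le2/\beta^2\le8/\bar\kappa^2 .$$
Take $P$ large. ∎

**Proof of Proposition 3.** Take $b=g$ and a battery with unlimited power and capacity that starts and ends empty. Its charge $z_t=p([t])$ must be nonnegative. Then $V_0=0$, and $K$ is the cone polar to the cone of nondecreasing sequences. By Moreau's decomposition, $T\Delta$ is the mean squared norm of the projection of a standard Gaussian vector onto the latter cone. This equals $H_T$ [22].

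At time $t<T$, MPC minimizes $(g_t+z_t-z_{t-1})^2+z_t^2/(T-t)$ over $z_t\ge0$. Thus $z_t\le(z_{t-1}-g_t)_+$, and $z_t$ lies below a reflected Gaussian random walk. The Sparre Andersen formula gives
$$\mathbb P(z_t=0)\ge4^{-t}\binom{2t}{t}\ge\frac1{2\sqrt t}.$$
If $z_t=0$ and $g_{t+1}>0$, then $d(t+1)=g_{t+1}$. So $\mathbb Ed(t+1)^2\ge1/(4\sqrt t)$. Sum over $1\le t<T$. ∎

## Appendix B. Proof of Theorem 3

The proof uses two lemmas. The first is the known half of the argument.

**Lemma 1.** $4\ln\mathbb Ee^{W/4}\le\Psi_0$.

*Proof.* Maurey's inequality [12] states that for a standard normal $\xi$ and a continuous function $\psi\ge0$,
$$\mathbb E\exp\left(\inf_z\{\psi(z)+(z-\xi)^2/4\}\right)\le\left(\mathbb Ee^{-\psi(\xi)}\right)^{-1}.$$
Apply it, given the past, to $\psi=\Psi_t(x_1,\dots,x_{t-1},\cdot)/4$. The right side is $e^{\Psi_{t-1}/4}$. Therefore
$$\exp\left(\tfrac14\sum_{s\le t}(x_s-g_s)^2+\tfrac14\Psi_t(x_1,\dots,x_t)\right)$$
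is a supermartingale. It starts at $e^{\Psi_0/4}$ and ends at $e^{W/4}$. ∎

The second lemma is the reason that $1/\delta$ and $\ln(1/\epsilon)$ add rather than multiply. Let $\phi(n)=-n-\ln(1-n)$.

**Lemma 2.** *Let $(B_s)_{s\ge0}$ be a measurable family of symmetric matrices with $0\preceq B_s\preceq(1-\epsilon)I$. For $\mu>0$, put $N_s=\mu\int_s^\infty e^{-\mu(v-s)}B_v\,dv$. Then*
$$\operatorname{tr}\phi(N_0)\le\mu\int_0^1\|B_s\|_F^2\,ds+\left(\tfrac12+\ln\tfrac1\epsilon\right)\|N_1\|_F^2 .$$

*Proof.* We have $0\preceq N_s\preceq(1-\epsilon)I$, and $N_s'=\mu(N_s-B_s)$ for almost every $s$. Let $n_j$ be the eigenvalues of $N_s$, and let $b_j\in[0,1]$ be the diagonal entries of $B_s$ in a corresponding orthonormal eigenbasis. Then
$$-\frac d{ds}\operatorname{tr}\phi(N_s)=\mu\sum_jn_j\frac{b_j-n_j}{1-n_j}.$$
A term with $n_j\ge b_j$ is nonpositive. In every other term, both $n_j$ and $(b_j-n_j)/(1-n_j)$ lie in $[0,b_j]$. The right side is therefore at most $\mu\sum_jb_j^2\le\mu\|B_s\|_F^2$.

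Integrate over $[0,1]$. To bound $\operatorname{tr}\phi(N_1)$, use $\phi(n)=\sum_{i\ge2}n^i/i\le n^2(\frac12+\ln\frac1\epsilon)$ for $0\le n\le1-\epsilon$. ∎

**Proof of Theorem 3.** The first inequality is Jensen's. By Lemma 1, it remains to bound $\Psi_0$. Put $r=1+\delta$ and $\mu=1+1/\delta$.

*Step 1: smooth the hindsight solution.* Let $\pi(z)$ minimize $|y-z|^2+\Phi(y)$, and let $D(z)=z-\pi(z)$. By Moreau's theorem, the minimum value is a convex function of $z$ with gradient $2D$, and $D$ is 1-Lipschitz. Thus $G(x)=D(rx)/r$ has, almost everywhere, a symmetric Jacobian $\mathsf H$ with $0\preceq \mathsf H\preceq I$. Also
$$\omega(r)=\mathbb E|D(rg)|^2+\mathbb E\Phi(\pi(rg)).$$

Let $U_s\psi(x)=\mathbb E\psi(e^{-s}x+\sqrt{1-e^{-2s}}\,g)$ be the Ornstein–Uhlenbeck semigroup, and put $\mathsf H_s=U_s\mathsf H$. Then $\nabla U_sG=e^{-s}\mathsf H_s$. Define the averaging operator
$$\bar U=\delta^{-1}\int_0^\infty e^{-s/\delta}U_s\,ds .$$
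It preserves the Gaussian measure and maps the function $x\mapsto rx$ to the identity. Set $Z=\bar U[D(r\,\cdot)]$. Then $x-Z(x)=\bar U[\pi(r\,\cdot)](x)$, so Jensen's inequality gives
$$\mathbb E|Z(g)|^2+\mathbb E\Phi(g-Z(g))\le\omega(r).\tag{5}$$
Since $r/\delta=\mu$, we also have
$$\nabla Z=\mu\int_0^\infty e^{-\mu s}\mathsf H_s\,ds.\tag{6}$$
This matrix is continuous in $x$, symmetric, and lies between $0$ and $I$.

*Step 2: change variables.* Let $\theta=1-\epsilon$ and $X(x)=x-\theta Z(x)$. Since $\epsilon I\preceq\nabla X\preceq I$, the map $X$ is a diffeomorphism of $\mathbb R^T$. Hence
$$e^{-\Psi_0/4}=\mathbb E\left[\exp\left(-\tfrac14\Phi_\epsilon(X(g))-\tfrac12|X(g)|^2+\tfrac12|g|^2\right)\det\nabla X(g)\right].$$
Apply Jensen's inequality and the Gaussian identity $\mathbb E\langle g,Z\rangle=\mathbb E\operatorname{tr}\nabla Z$. This gives
$$\tfrac14\Psi_0\le\tfrac14\mathbb E\Phi_\epsilon(X)+\tfrac12\mathbb E|Z|^2+\mathbb E\operatorname{tr}\phi(\theta\nabla Z).$$
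Choosing $y=x-Z(x)$ in the definition of $\Phi_\epsilon$ shows that $\Phi_\epsilon(X)\le\Phi(x-Z)+|Z|^2$. By (5),
$$\tfrac14\Psi_0\le\tfrac34\omega(r)+\mathbb E\operatorname{tr}\phi(\theta\nabla Z).\tag{7}$$

*Step 3: bound the Jacobian term.* The function $h(s)=\mathbb E\|\mathsf H_s(g)\|_F^2$ is nonincreasing. The semigroup formula for the variance gives
$$2\int_0^\infty e^{-2s}h(s)\,ds=\mathbb E|G-\mathbb EG|^2\le\omega(r).$$
Both $e^{-2s}$ and $h$ are nonincreasing, so Chebyshev's integral inequality on $[0,1]$ yields
$$h(1)\le\int_0^1h(s)\,ds\le\frac{\omega(r)}{1-e^{-2}}\le\tfrac65\omega(r).$$
Apply Lemma 2 with $B_s=\theta \mathsf H_s(g)$. By (6), $N_0=\theta\nabla Z$, and by Jensen's inequality, $\mathbb E\|N_1\|_F^2\le h(1)$. Substituting into (7),
$$\tfrac14\Psi_0\le\left[\tfrac34+\tfrac65\left(\mu+\tfrac12+\ln\tfrac1\epsilon\right)\right]\omega(r)\le4\left(\tfrac1\delta+\ln\tfrac1\epsilon\right)\omega(r).\qquad∎$$

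## Appendix C. Proofs of Theorems 1 and 2

We first show that, for polyhedra, a small increase in the errors changes the hindsight cost only by a constant factor.

**Lemma 3.** *Suppose that the domain of $\Phi\ge0$ is a nonempty polyhedron that lies in a hyperplane and is described by equations and at most $M\ge1$ inequalities. Suppose that $\Phi(y)=2\langle v,y\rangle$ on this domain. Then*
$$\omega(r)\le r^{8\ln(4M)}\,\omega(1)\qquad(r\ge1).$$

*Proof.* Here $\pi(z)$ is the projection of $z-v$ onto the polyhedron. Let $k(z)\ge1$ be the codimension in $\mathbb R^T$ of the smallest face containing $\pi(z)$. Near almost every $z$, the projection agrees with the projection onto the affine hull of that face. So $\operatorname{div}D=k$ almost everywhere, as in [18]. Writing $\bar k=\mathbb Ek(rg)$, Gaussian integration by parts gives
$$\omega'(r)=2\mathbb E\langle g,D(rg)\rangle=2r\bar k.\tag{8}$$

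To a face of codimension $k$, attach the span of $v$ and the normal space of the face. This subspace has dimension at most $k+1\le2k$. The subspace attached to the face of $\pi(rg)$ contains $D(rg)$. Let $\chi$ be the squared norm of the projection of $g$ onto it.

There are at most $M^k$ faces of codimension $k$. A chi-squared variable $\chi'$ with at most $2k$ degrees of freedom has $\mathbb Ee^{\chi'/4}\le2^k$. With $\Lambda=\ln(4M)$, summing over all faces gives
$$\mathbb Ee^{\chi/4-\Lambda k(rg)}\le\sum_{k\ge1}M^k2^k(4M)^{-k}=1 .$$
By Jensen's inequality, $\mathbb E\chi\le4\Lambda\bar k$. Now Cauchy–Schwarz and $\mathbb E|D(rg)|^2\le\omega(r)$ give
$$r\bar k=\mathbb E\langle g,D(rg)\rangle\le\sqrt{4\Lambda\bar k\,\omega(r)} .$$
Thus $r^2\bar k\le4\Lambda\omega(r)$. By (8), $\omega'(r)\le8\Lambda\omega(r)/r$, and integration proves the lemma. ∎

Next we record the structure that makes exact feasibility cheap.

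**Lemma 4.**

*(a) If $y$ minimizes $\langle a,\cdot\rangle$ over $K$, then it minimizes $p(S)$ over $K$ for every upper level set $S$ of $a$. In particular, $K'$ is a face of $K$.*

*(b) The output of Algorithm 1 satisfies $\|p-\hat p\|_1\le\|y-\hat p\|_1$ for every $y\in K'$.*

*Proof.* A schedule is a network flow. Node $(n,t)$ sends $p_n(t)$ to slot $t$ and its remaining energy to $(n,t+1)$, and all device bounds are bounds on arcs.

Given $y,y'\in K$, decompose the difference of two underlying flows into cycles and paths that agree with it in sign. The paths join slots, so
$$y'-y=\sum_i\alpha_i(\mathbf 1_{\{s_i\}}-\mathbf 1_{\{t_i\}}),\qquad\alpha_i>0,$$
where $y'(s_i)>y(s_i)$ and $y'(t_i)<y(t_i)$. Adding any subset of the paths leaves every arc flow and every slot total between its two original values. Hence $y$ plus any subsum lies in $K$.

For (a), optimality gives $a(s_i)\ge a(t_i)$ for every $i$. So $t_i\in S$ implies $s_i\in S$, and therefore $y'(S)\ge y(S)$. Taking $a=d_0$ and $y=p_0$ shows that $K'$ is a face.

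For (b), first note that if $y,y'\in K'$, then $y$ plus any subsum lies in $K'$. Indeed, this point and the one given by the complementary subsum have midpoint $(y+y')/2$, and $K'$ is a face.

Now suppose that $y\in K'$ agrees with $p$ before time $t$. Decompose $p-y$, and add to $y$ the terms that involve slot $t$. The new point lies in $K'$ and agrees with $p$ through time $t$. Its later coordinates have changed by $|p(t)-y(t)|$ in total. By Step 4, $p(t)$ lies between $y(t)$ and $\hat p(t)$. So $\|y-\hat p\|_1$ has not increased. Repeat for $t=1,\dots,T$. ∎

**Proof of Theorems 1 and 2.** Write $w=b-\bar b$ and
$$J(p)=|w+p-p_0|^2+\ell(p).$$
Then $J\ge0$ on $K$, and $TQ=TV_0+2\langle d_0,w\rangle+J(p)$. Therefore
$$\mathbb EQ-V_0=\mathbb EJ(p)/T,\qquad V-V^*\le J(p)/T.\tag{9}$$
For $w=rAg$ we have $T\Delta_r=\mathbb E\min_KJ$. Since $\langle\mathbf 1,p-p_0\rangle=0$, it follows that
$$T\Delta_r\ge\mathbb E\langle\mathbf 1,w\rangle^2/T\ge r^2s_-^2.\tag{10}$$

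*The hindsight cost.* Let $\Phi$ be as in (1). Let $1\le r\le2$, and let $p^*$ minimize $J$ for $w=rAg$. From $J(p^*)\le J(p_0)$ we get $|w+p^*-p_0|\le|w|$.

Suppose that $r|g|\le2T$. The centered hindsight load $d^*=d_0+w+p^*-p_0$ then differs from $d_0$ by at most $2Ts_+$ in each slot. So every $S_j$ with $\gamma_j>4Ts_+$ is an upper level set of $d^*$. Since $p^*$ minimizes $\langle d^*,\cdot\rangle$, Lemma 4(a) gives $p^*\in K'$. The point $y=A^{-1}(p_0-p^*)$ then satisfies $|y-rg|^2+\Phi(y)\le J(p^*)/s_-^2$.

If $r|g|>2T$, take $y=0$, at cost $r^2|g|^2\le4|g|^4/T^2$. Since $\mathbb E|g|^4\le2T^2$, we obtain from (10) that
$$\omega(r)\le T\Delta_r/s_-^2+8\le9T\Delta_r/s_-^2.\tag{11}$$

*The cost of the algorithm.* Now let $w=Ag$. Let $z$ attain the minimum in $\Phi_\epsilon(x)$, and put $\eta=|x-z|$ and $y=p_0-Az\in K'$. Lemma 4(b) gives
$$\|p-\hat p\|_1\le\sqrt T s_+\eta,\qquad\|p-y\|_1\le2\sqrt T s_+\eta .$$
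On $K'$, only the gaps $\gamma_j\le4Ts_+$ contribute to $\ell$. Hence
$$\ell(p)\le\ell(y)+8T^2s_+\|p-y\|_1\le s_+^2\left(\Phi(z)+\eta/\epsilon\right).$$
Also $w+p-p_0=A(g-x)+(p-\hat p)$. Using $2T\le\epsilon^{-2}$ and $\eta/\epsilon\le1+\eta^2/\epsilon^2$, we get
$$J(p)/s_+^2\le2|g-x|^2+2T\eta^2+\Phi(z)+\eta/\epsilon\le2W+1 .$$
By Theorem 3,
$$\Theta:=\ln\mathbb Ee^{J(p)/(8s_+^2)}\le\tfrac18+4\left(\delta^{-1}+\ln(16T^3)\right)\omega(1+\delta).$$

*Conclusion.* For Theorem 2, inequalities (10) and (11) give $\Theta\le C(\delta^{-1}+\ln T)\,T\Delta_{1+\delta}/s_-^2$.

For Theorem 1, the total energy equation puts the domain of $\Phi$ in a hyperplane, so Lemma 3 applies. With $\delta=1/(8\ln(4M))$ it gives $\omega(1+\delta)\le e\,\omega(1)$. Hence $\Theta\le C\ln(MT)\,T\Delta/s_-^2$.

In both cases, Jensen's and Markov's inequalities give
$$\mathbb EJ(p)\le8s_+^2\Theta,\qquad\mathbb P\left(J(p)>8s_+^2\Theta+Tu\right)\le e^{-Tu/(8s_+^2)}.$$
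Combine these with (9). ∎

Corollary 1 follows from Theorem 1, Proposition 2 and the remarks after Definition 1.

**Proof of Corollary 2.** Given the errors, draw independent signs with means $e(t)/\bar e$. Let $g_t$ be the $t$-th sign times the absolute value of an independent standard normal variable. Then $g\sim N(0,I_T)$, and $\mathbb E[\sigma g\mid e]=e$ for $\sigma=\bar e\sqrt{\pi/2}$.

Run Algorithm 1 on $g$, and use the profile $\mathbb E[p\mid e]$. It is causal, because the law of $g_1,\dots,g_t$ given $e$ depends only on $e(1),\dots,e(t)$. It lies in $K$ by convexity. Since $J$ is jointly convex in $(w,p)$, conditional Jensen's inequality preserves the bound on $\Theta$. ∎

## Appendix D. Proofs of Theorem 4 and Proposition 4

**Proof of Theorem 4.**

*A function with small variance.* Fix a large constant $B$. Take a complete $B$-ary tree of depth $\nu$ whose $n=B^\nu$ leaves are consecutive slots. Identify each node with the interval of slots below it. At a leaf $t$, put $m_t(x)=(x_t)_+$. At an internal node $v$, put
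$$m_v(x)=\Big(\sum_{u\text{ child of }v}m_u(x)-c_v\Big)_+,\qquad c_v=\sum_{u\text{ child of }v}\mathbb Em_u(g).$$
Let $m$ be the function at the root. By induction,
$$m(x)=\max_{S\subseteq[n]}\Big\{x(S)-\sum_{v\text{ internal},\ v\cap S\ne\emptyset}c_v\Big\}.\tag{12}$$
Let $\lambda_t(x)$ be the indicator that $m_v(x)>0$ for all nodes $v\ni t$. Then $\lambda(x)$ is a subgradient of $m$ and is nondecreasing in $x$.

Let $Y$ be a standardized sum of $B$ independent copies of a variable with kurtosis at most $60$. If $B$ is large, then
$$\mathbb EY^4\le4,\qquad\mathbb P(Y>0)\ge0.45,\qquad0.3\le\operatorname{var}Y_+\le0.4 .$$
This follows from the Berry–Esseen theorem and uniform integrability, since the Gaussian value of $\operatorname{var}Y_+$ is $\frac12-\frac1{2\pi}$. The kurtosis of $Y_+$ is then at most $5/0.09<60$. The leaves satisfy the same bound, so the estimates hold at every level. Using Harris's inequality for the second estimate below,
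$$\operatorname{var}m(g)\le(0.4B)^\nu,\qquad\tfrac12(0.45B)^\nu\le q:=\sum_t\mathbb E\lambda_t(g)\le n/2 .$$

Put $\Gamma=\sum_t\mathbb E\big(\mathbb E[\lambda_t\mid g_{\le t}]\big)^2$. Fix $g_{<t}$, and let $\psi(z)=\mathbb E[m\mid g_{<t},g_t=z]$ and $a=\sqrt{2\ln n}$. By convexity,
$$0\le\mathbb E[\lambda_t\mid g_{<t},g_t=z]\le a\big(\psi(z+1/a)-\psi(z)\big).$$
For $z\le a$, the normal density at $z$ is at most $e^{3/2}$ times that at $z+1/a$. So this range contributes at most $11a^2\operatorname{var}\psi(g_t)$ to the conditional mean square. The range $z>a$ contributes at most $1/n$. The expected conditional variances sum to $\operatorname{var}m(g)$. Therefore
$$\Gamma\le22(\ln n)(0.4B)^\nu+1,\qquad q/\Gamma\ge c\,(9/8)^\nu/\nu.\tag{13}$$

*A cheap clairvoyant correction.* Let $h=n^{-3}$ and $u=h(\lambda(g)-(q/n)\mathbf 1)$. Then
$$\mathbb E\langle\mathbf 1,u\rangle=0,\qquad\mathbb E|u|^2\le h^2q,\qquad\mathbb E\langle\lambda,u\rangle\ge hq/2 .$$
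The laws of $g+h\mathbf 1$ and $g-h\mathbf 1$ are within $h\sqrt n$ in total variation. By monotonicity, $\lambda(g+h\mathbf 1)\ne\lambda(g-h\mathbf 1)$ has probability at most $n^{3/2}h$. Outside this event, $m$ is affine on $g+[-h,h]^n$, so $m(g-u)=m(g)-\langle\lambda,u\rangle$. On the event, the error in this identity is at most $2nh$. So for large $\nu$,
$$0\le\mathbb Em(g-u)\le\mathbb Em(g)-hq/3.\tag{14}$$

*The fleet.* Take $L=n^{23}$ consecutive copies of the tree, so that $T=n^{24}$. The fleet consists of:

- for each internal node $v$, a request with window $v$ and energy $c_v$;
- one request with window $[T]$ and energy $c_*=L(\mathbb Em(g)-hq/4)$, which is positive by (14);
- one generator, with nonpositive consumption throughout $[T]$, whose total output equals the total requested energy.

A profile $p$ is feasible exactly when it sums to zero and is dominated by an aggregate schedule of the requests. By max-flow min-cut, domination means that each $p(S)$ is at most the energy of the requests whose windows meet $S$. Writing $p^i$ for the restriction to the $i$-th copy, (12) gives
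$$K=\Big\{p:\ p([T])=0,\ \ \sum_{i=1}^Lm(p^i)\le c_*\Big\}.$$
Take $b=-g$. Then $V_0=0$ and $Q=|g-p|^2/T$.

*The hindsight cost.* Define $u$ in each copy as above. Try $p=g-u-\zeta\mathbf 1$, where $\zeta$ is the average coordinate of $g-u$. We have $\mathbb E\zeta^2\le4/L$, $\operatorname{var}m(g^i-u^i)\le4n^2$, and $m(p^i)\le m(g^i-u^i)+n|\zeta|$.

By (14) and Chebyshev's inequality, $p\notin K$ with probability $O(n^2/(Lh^2))=O(n^{-15})$. In that case use $p=0$. By Cauchy–Schwarz, for large $\nu$,
$$\Delta\le2h^2q/n+8/L+O(n^{-15/2})\le3h^2q/n .$$

*The causal cost.* Let $p$ be the output of any aggregate controller, and concatenate the vectors $\lambda(g^i)$ into $\lambda$. Feasibility and convexity give $c_*\ge\sum_im(g^i)-\langle\lambda,g-p\rangle$. Since $g-p$ is causal, $\lambda_t$ may be replaced by $\mathbb E[\lambda_t\mid g_{\le t}]$ inside the expectation. Hence
$$Lhq/4\le\mathbb E\langle\lambda,g-p\rangle\le\sqrt{L\Gamma\,\mathbb E|g-p|^2}.$$
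Thus $\mathbb EQ\ge h^2q^2/(16n\Gamma)$, and $\mathcal R\ge q/(48\Gamma)$. By (13), this is at least $T^c$ for large $\nu$. ∎

**Proof of Proposition 4.** Take $b=g$. Divide $[T]$ into blocks of length between $l$ and $2l$, where $l=\lceil400\ln T\rceil$. Each block $I$ has one request with window $I$ and energy $T^2|I|$. Add a vehicle with window $[T]$, rate in $[0,1]$ and energy $T/2$. Then $V_0=0$.

Let $\bar g_I$ be the average of $g$ over block $I$, and let $\bar g$ be its overall average. With probability $1-O(T^{-2})$, all $|\bar g_I|\le1/8$ and all $|g_t|\le T$. On this event, for errors $rg$ with $r\in\{1,2\}$, the vehicle can consume $\frac12+r(\bar g-\bar g_I)$ throughout block $I$. The block requests can then flatten the load, giving $Q^*=r^2\bar g^2$. Off this event, use the nominal schedule. By Cauchy–Schwarz, $\Delta_r=O(1/T)$.

Now consider any causal schedule of the devices, and let $t$ be the last slot of a block. The consumption of the block's request at time $t$ is fixed by its earlier consumption. So $d(t)-\bar d$ is the sum of $g_t$, a variable independent of $g_t$, and a term of absolute value at most $\frac12$. Hence $\mathbb E(d(t)-\bar d)^2\ge\frac14$. There are at least $T/(2l)$ blocks, so $\mathbb EQ\ge1/(8l)$. ∎
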